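# An Augmented Lagrangian Method with the Optimal Last-Iterate Rate for Constrained MDPs with Parameterized Policies and Any Number of Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted constrained Markov decision processes (CMDPs) in which one stationary policy must be deployed. Lu et al. (2026a) showed that the augmented Lagrangian (AL) method finds an $\varepsilon$-optimal last iterate with $O(\varepsilon^{-6})$ gradient evaluations. For log-linear policies, they need an approximation error of order $\varepsilon^{16}$. We give an AL method whose subproblem re-optimizes only the first action of a trajectory. After $T$ policy updates its error is $O((1-1/C)^T)$, where $C$ is the distribution mismatch of an optimal policy. The bound does not depend on the numbers of constraints, states or actions, and it does not require Slater's condition. We prove that no randomized algorithm improves the factor $1-1/C$. The same rate holds for any differentiable policy class, up to a floor given by the geometric mean of two standard approximation errors. It therefore suffices that either error is $O(\varepsilon^2)$. Without any coverage assumption, a variant returns one parameterized policy after $O(m\log^2(1/\varepsilon))$ evaluations, where $m$ is the number of constraints.

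## 1 Introduction

An agent that operates under safety or resource limits must earn reward while keeping several other cumulative quantities above given thresholds. CMDPs (Altman, 1999) are the standard model for this task. Most analyses of primal-dual methods for CMDPs certify only a random mixture of the iterates. A mixture is costly to store, and the component drawn at deployment may be unsafe.

Recent work therefore studies the last iterate. Lu et al. (2026a) introduced an AL framework that solves $O(\varepsilon^{-2})$ non-concave subproblems to global near-optimality. This takes $O(\varepsilon^{-6})$ gradient evaluations for tabular or log-linear policies. Lu et al. (2026b) later reduced the log-linear count to $\tilde O(\varepsilon^{-3.5})$. To our knowledge, bounds that are polylogarithmic in $1/\varepsilon$ exist only for tabular policies. Those bounds either treat one constraint or grow linearly with the number of constraints (Ying et al., 2022; Ding et al., 2023; Gladin et al., 2023).

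Lu et al. (2026a) ask whether their dependence on the initial distribution and on the approximation error can be weakened. We weaken both, and we determine the best convergence rate that does not depend on the size of the problem.

**Contribution 1.** Section 3 gives an AL framework with moving thresholds. Its oracle only has to match a step of relative length $\alpha$ toward an optimal policy. The last iterate converges as $(1-\alpha)^T$, without Slater's condition.

**Contribution 2.** Section 4 implements the oracle with $\alpha=1/C$, using one critic evaluation and one occupancy evaluation per iteration. The total is $O(C\log\frac1{(1-\gamma)\varepsilon})$ evaluations for any number of constraints.

**Contribution 3.** Section 4.3 proves that the factor $1-1/C$ is optimal for every discount factor $\gamma$. This separates CMDPs from unconstrained MDPs, where policy iteration converges as $\gamma^T$ whatever the mismatch.

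**Contribution 4.** Section 5 proves the same rate for differentiable policy classes. For log-linear policies with linearly realizable action values there is no error floor, even if the class cannot represent the policy updates. We also give a polylogarithmic bound that needs no coverage.

## 2 Problem Formulation & Background

A CMDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a kernel $P$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. It has a reward $c_0$ and constraint rewards $c_1,\dots,c_m$, all with values in $[0,1]$, and thresholds $b\in\mathbb R_+^m$. Put $H=1/(1-\gamma)$ and $A=|\mathcal A|$.

Let $Q_i^\pi$ be the action-value function of a policy $\pi$ for $c_i$, and let $V_i(\pi)$ be its value from $\rho$. We write $V(\pi)\in[0,H]^{m+1}$ for the vector of values. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to every coordinate.

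**Problem 1.** Maximize $V_0(\pi)$ subject to $V_i(\pi)\ge b_i$ for all $i\in[m]$.

We assume that Problem 1 is feasible and denote its value by $V^*$. A policy is *$\varepsilon$-optimal* if
$$\operatorname{err}(\pi):=\max\Big\{0,\;V^*-V_0(\pi),\;\max_{i\in[m]}\,(b_i-V_i(\pi))\Big\}\le\varepsilon .$$

The occupancy measure is $\mu^\pi(s,a)=\sum_{h\ge0}\gamma^h\Pr^\pi[s_h=s,a_h=a]$. Its state marginal is $\mu^\pi(s)$, and $d^\pi(s)=\mu^\pi(s)/H$. We use two standard facts.

* **Stationary policies suffice** (Altman, 1999). If $\mu$ is the occupancy of a non-stationary policy or a mixture, then the stationary policy $\mu(s,a)/\mu(s)$ also has occupancy $\mu$. It therefore has the same value vector.
* **Performance difference** (Kakade and Langford, 2002). For stationary $\pi$ and $\pi'$,
$$V_i(\pi')-V_i(\pi)=\sum_s\mu^{\pi'}(s)\,\langle\pi'(\cdot|s)-\pi(\cdot|s),\,Q_i^\pi(s,\cdot)\rangle .\tag{1}$$

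**Assumption 1 (Mismatch).** A constant $C$ is known such that some optimal policy $\pi^*$ satisfies $\mu^{\pi^*}(s)\le C\rho(s)$ for all $s$.

Summing over states shows that $C\ge H$. The exploration assumption $\rho\ge\rho_{\min}>0$ of Lu et al. (2026a) implies Assumption 1 with $C=H/\rho_{\min}$. Unlike $1/\rho_{\min}$, the constant $C$ need not grow with the number of states.

**Evaluations.** For stationary policies $p$ and $\pi$, let $p\oplus\pi$ be the policy that draws its first action from $p$ and follows $\pi$ afterwards. We access $P$ through two operations of accuracy $\tau\ge0$, whose errors may be adversarial.

* A *critic evaluation* of $\pi$ returns $\hat Q_0,\dots,\hat Q_m$ with $\|\hat Q_i-Q_i^\pi\|_\infty\le\tau$.
* An *occupancy evaluation* of $(p,\pi)$ returns $\hat\mu\ge0$ with $\|\hat\mu-\mu^{p\oplus\pi}\|_1\le\tau$.

Lu et al. (2026a, Section 5) assemble one AL gradient from the same $m+1$ critics and one occupancy. Appendix B.3 shows that, in the tabular case, occupancies of stationary policies are enough. As in that paper, optimization steps on a fixed surrogate do not count as evaluations.

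## 3 Augmented Lagrangian Framework with Moving Thresholds

We view the AL as a function of a value vector $u=(u_0,u_{1:m})$. For a multiplier $\lambda_t\ge0$, a penalty $\beta_t>0$ and thresholds $b^t$, let
$$\mathcal L_t(u)=u_0-\frac1{2\beta_t}\Big(\big\|[\lambda_t-\beta_t(u_{1:m}-b^t)]_+\big\|_2^2-\|\lambda_t\|_2^2\Big).\tag{2}$$
This function is concave and nondecreasing in $u$. With $b^t=b$ and $u=V(\pi)$, it is the AL of Lu et al. (2026a).

We make two changes to their method. The thresholds ask each update to remove only a fraction $\alpha$ of the current violation, and the penalty grows geometrically. Related shifts appear in accelerated Lagrangian methods (Sabach and Teboulle, 2022) and in optimization under hidden convexity (Fatkhullin et al., 2025).

> **Algorithm 1: AL method with moving thresholds**
>
> **Input:** $\pi_1$, $\lambda_1=0$, $\alpha\in(0,1)$, $\sigma\in(0,H]$, $T$.
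>
> For $t=1,\dots,T$:
> 1. Set $\delta_t=\sigma(1-\alpha)^t/(t(t+1))$ and $\beta_t=8H/\delta_t^2$.
> 2. Obtain an estimate $v^t$ of $V(\pi_t)$ and set $b^t=(1-\alpha)v^t_{1:m}+\alpha b$.
> 3. Call the oracle on $\mathcal L_t$. It returns a policy $\pi_{t+1}$ and a predicted value vector $u^t$.
> 4. Set $\lambda_{t+1}=[\lambda_t-\beta_t(u^t_{1:m}-b^t)]_+$.
>
> **Return** $\pi_{T+1}$.

For a comparator policy $\bar\pi$ and an error level $\Delta\ge0$, we require that for all $t$,
$$\mathcal L_t(u^t)\ge\mathcal L_t\big((1-\alpha)V(\pi_t)+\alpha V(\bar\pi)\big)-\delta_t,\tag{O1}$$
$$V(\pi_{t+1})\ge u^t-\Delta,\qquad V(\pi_t)-\Delta\le v^t\le V(\pi_t).\tag{O2}$$
The set of value vectors is convex. Hence a global $\delta_t$-maximizer of the AL, which is the oracle of Lu et al. (2026a), meets these conditions with $\Delta=0$ for every $\alpha$.

**Theorem 1.** *Let $\bar\pi$ be feasible, put $b_0=V_0(\bar\pi)$, and suppose that (O1) and (O2) hold. Then for every $T\ge1$ and every $i\in\{0,\dots,m\}$,*
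$$b_i-V_i(\pi_{T+1})\le(1-\alpha)^T\big(b_i-V_i(\pi_1)+\sigma\big)+\frac{2\Delta}{\alpha}.$$
*In particular, if $\bar\pi$ is optimal, then $\operatorname{err}(\pi_{T+1})\le2H(1-\alpha)^T+2\Delta/\alpha$.*

*Proof sketch.* The comparison point in (O1) meets the thresholds $b^t$, so its AL is at least its reward. It follows that the reward gap plus $\|\lambda_{t+1}\|_2^2/(2\beta_t)$ contracts by $1-\alpha$, up to an additive $\delta_t+\Delta$. The reward gap is at least $-H$, which gives $\|\lambda_{t+1}\|_2\le\beta_t\delta_t$. By the dual update, $u^t$ then misses each moving threshold by at most $\delta_t$. Each violation therefore contracts as well. Appendix A has the details. ∎

The proof never uses an optimal multiplier, so no Slater constant appears. If $\Delta=0$ and $\pi_1$ is feasible with margin $\sigma$, then every iterate is exactly feasible.

## 4 Instantiating the Oracle: Tabular Policies

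### 4.1 The First-Step Subproblem

The value of $p\oplus\pi$ is linear in $p$ and is determined by the critics of $\pi$:
$$V_i(p\oplus\pi)=\sum_s\rho(s)\,\langle p(\cdot|s),Q_i^\pi(s,\cdot)\rangle .\tag{3}$$
Changing only the first action is enough to move all $m+1$ values toward the optimum at once, with no second-order error.

**Lemma 1.** *Under Assumption 1, for every stationary $\pi$ there is a policy $\bar p$ such that*
$$V(\bar p\oplus\pi)=\Big(1-\frac1C\Big)V(\pi)+\frac1C\,V(\pi^*).$$

*Proof.* Let $w(s)=\mu^{\pi^*}(s)/(C\rho(s))\in[0,1]$, with $w(s)=0$ if $\rho(s)=0$. Set $\bar p(\cdot|s)=(1-w(s))\pi(\cdot|s)+w(s)\pi^*(\cdot|s)$. By (3) and then (1),
$$V_i(\bar p\oplus\pi)-V_i(\pi)=\frac1C\sum_s\mu^{\pi^*}(s)\langle\pi^*(\cdot|s)-\pi(\cdot|s),Q_i^\pi(s,\cdot)\rangle=\frac{V_i(\pi^*)-V_i(\pi)}C.\qquad∎$$

This leads to the following implementation of iteration $t$.

> **First-step oracle**
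> 1. Evaluate the critics of $\pi_t$ and put $\bar Q_i=\min\{\hat Q_i+\tau,H\}$. Define $u_i(p)=\sum_s\rho(s)\langle p(\cdot|s),\bar Q_i(s,\cdot)\rangle$, and report $v^t=u(\pi_t)-2\tau$.
> 2. Find a $\delta_t$-maximizer $p_t$ of the concave function $p\mapsto\mathcal L_t(u(p))$, and report $u^t=u(p_t)$.
> 3. Evaluate the occupancy of $p_t\oplus\pi_t$, and report $\pi_{t+1}(a|s)\propto\hat\mu(s,a)$.

Step 2 is a convex quadratic program that does not involve $P$. It can also be solved by exponentiated gradient steps with frozen critics (Appendix B.2). Step 3 restores stationarity, so no earlier policy has to be stored.

### 4.2 The Overall Guarantee

**Corollary 1.** *Under Assumption 1, Algorithm 1 with $\alpha=1/C$ and the first-step oracle satisfies*
$$\operatorname{err}(\pi_{T+1})\le2H\Big(1-\frac1C\Big)^T+6CH\tau .$$
*For $\varepsilon\in(0,1)$ and $\tau\le\varepsilon/(12CH)$, the last iterate is $\varepsilon$-optimal after $\lceil C\log(4H/\varepsilon)\rceil$ evaluations of each kind.*

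The proof is in Appendix B.1.

### 4.3 A Matching Lower Bound

**Theorem 2.** *Fix $\gamma\in(0,1)$, $C>H$, $\tau\in(0,1)$ and integers $T,N\ge0$. Consider any randomized algorithm that knows everything except $P$ and makes at most $T$ critic evaluations and $N$ occupancy evaluations. There are a CMDP with $\rho_{\min}>0$ that satisfies Assumption 1 with constant $C$, and $\tau$-accurate answers, such that with probability at least $9/10$ the output $\pi$ has*
$$\operatorname{err}(\pi)\ge\frac{\gamma\,(1-H/C)}{12\,(T+2)^2}\Big(1-\frac1C\Big)^{T+1}.$$

The proof is in Appendix C. Together with Corollary 1, it shows that the worst-case number of critic evaluations is
$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\big(C/(C-1)\big)}\qquad\text{as }\varepsilon\to0 .$$
The accuracy $\tau$ may be arbitrarily small, but it must be positive. The hard instances grow with $T$, $N$ and $1/\tau$, so the theorem concerns guarantees that do not depend on the size of the CMDP.

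**Comparison to prior work.** Under weaker assumptions, Corollary 1 replaces the $O(\varepsilon^{-6})$ bound of Lu et al. (2026a) by a single logarithm. Gladin et al. (2023) use $O(mH\log^2(1/\varepsilon))$ scalar evaluations under Slater's condition and uniform ergodicity. Our bound has one logarithm fewer and no factor $m$, although $C$ replaces $H$. If the critics are charged separately, our count is multiplied by $m+1$. The linear rate of Ding et al. (2023) is for one constraint and involves instance-dependent constants that can be arbitrarily poor.

Several ingredients have precedents. Xiao (2022) proved the factor $1-1/C$ for policy mirror descent without constraints. Prepending a decision rule is the idea behind $\mathrm{PSDP}_\infty$ (Scherrer, 2014). Achiam et al. (2017) and Zhang et al. (2020) optimize constrained surrogates with frozen critics. Their surrogates are approximations, whereas (3) is exact.

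## 5 Handling Parameterized Policies

Let $\pi_\theta(a|s)>0$ be differentiable in $\theta\in\mathbb R^d$. For a stationary target policy $q$, define the forward KL surrogate
$$\ell_q(\theta)=\sum_sd^q(s)\,\mathrm{KL}\big(q(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big).$$
Only step 3 of the oracle changes. Let $q_t$ be the stationary policy with the occupancy of $p_t\oplus\pi_t$. We approximately minimize $\ell_{q_t}$ to obtain $\theta_{t+1}$, and we set $\pi_{t+1}=\pi_{\theta_{t+1}}$. Up to a constant, $\ell_{q_t}$ is the log-loss on rollouts of $p_t\oplus\pi_t$, so $q_t$ is never formed explicitly.

Lu et al. (2026a) weight their surrogate by the state distribution of the previous policy. We weight it by that of the target, which is the distribution that appears in (1).

**Assumption 2 (Projection errors).** For each target $q$ that the algorithm produces, the fitted policy $\pi=\pi_\theta$ satisfies:

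1. $\min\{\ell_q(\theta),1\}\le\epsilon_{\rm KL}$.
2. $\|\nabla\ell_q(\theta)\|_2\le\epsilon_{\rm grad}$.
3. For each $i\in\{0,\dots,m\}$ there are a vector $w$ with $\|w\|_2\le W$ and a function $h:\mathcal S\to\mathbb R$ such that
$$\mathbb E_{s\sim d^q,\ a\sim\frac12(q+\pi)(\cdot|s)}\Big[\big(Q_i^\pi(s,a)-\langle w,\nabla_\theta\log\pi_\theta(a|s)\rangle-h(s)\big)^2\Big]\le\epsilon_Q .$$

The quantity $\epsilon_{\rm KL}$ plays the role of $\epsilon_{\rm bias}+\epsilon_{\rm opt}$ in Lu et al. (2026a), measured on our targets. The quantity $\epsilon_Q$ is a compatible approximation error in the sense of Agarwal et al. (2021). Item 1 always holds with $\epsilon_{\rm KL}=1$. Item 3 always holds with $W=0$ and $\epsilon_Q=H^2/4$.

**Lemma 2.** *Under Assumption 2,*
$$\|V(q)-V(\pi_\theta)\|_\infty\le\Delta_{\rm FA}:=H\big(2\sqrt{\epsilon_{\rm KL}\,\epsilon_Q}+W\epsilon_{\rm grad}\big).$$

**Corollary 2.** *Under Assumptions 1 and 2, Algorithm 1 with $\alpha=1/C$ and the projected first-step oracle satisfies*
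$$\operatorname{err}(\pi_{\theta_{T+1}})\le2H\Big(1-\frac1C\Big)^T+4CH\sqrt{\epsilon_{\rm KL}\,\epsilon_Q}+2CHW\epsilon_{\rm grad}+4C\tau .$$

With a bound on the KL error alone, the approximation floor is $2CH^2\sqrt{\epsilon_{\rm KL}}$. With a bound on the compatible error alone, an approximate stationary point of the surrogate suffices. Neither case needs a condition on the Fisher matrix. The product term is tight up to a factor of four.

**Proposition 1.** *For every $\gamma$, every $\epsilon_{\rm KL}\in(0,H^{-2}]$ and every $\epsilon_Q\in(0,1/4]$, there are a CMDP with $C=H$ and a log-linear class with the following property. With exact evaluations, exact subproblem solutions and small enough $\sigma$, Assumption 2 holds with $W=0$, yet every policy in the class has error $CH\sqrt{\epsilon_{\rm KL}\epsilon_Q}$.*

All proofs for this section are in Appendix D.

### 5.1 Log-Linear Policies

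Let $\pi_\theta(a|s)\propto\exp\langle\theta,\varphi(s,a)\rangle$ with $\|\varphi(s,a)\|_2\le1$. For this class, Assumption 2 follows from a condition that does not refer to the algorithm.

**Corollary 3.** *Suppose that Assumption 1 holds. Suppose also that for all $\theta$ and $i$ there is $w$ with $\|w\|_2\le W$ and $\|Q_i^{\pi_\theta}-\langle w,\varphi\rangle\|_\infty\le\xi$. Let $\varepsilon\in(0,1)$ and $\tau\le\varepsilon/(16C)$. Fit each surrogate by $\lceil128(CHW/\varepsilon)^2\log A\rceil$ unit gradient steps from $\theta=0$, keeping the iterate with the smallest gradient. After $T=\lceil C\log(4H/\varepsilon)\rceil$ iterations,*
$$\operatorname{err}(\pi_{\theta_{T+1}})\le\varepsilon+4CH\xi .$$

### 5.2 Removing the Mismatch Assumption

By Theorem 2, a logarithmic bound without $C$ must depend on the size of the problem. A factor $m$ is enough. The next result combines a cutting-plane phase, in the spirit of Gladin et al. (2023), with one application of Lemma 2.

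**Corollary 4.** *Let Problem 1 be feasible, with $\rho$ arbitrary. Let $\varepsilon\in(0,1)$ and $\tau\le\varepsilon/(24H^2)$. There is an algorithm that makes $O(mH\log^2(8H/\varepsilon))$ evaluations and then fits one surrogate. If that fit satisfies Assumption 2, the output satisfies $\operatorname{err}(\pi_\theta)\le\varepsilon+\Delta_{\rm FA}$.*

This variant stores $O(m\log(8H/\varepsilon))$ policies during training, but it deploys only one.

**Comparison to prior work.** The first four rows below follow Table 1 of Lu et al. (2026b). Each paper defines its own approximation error, so the third column compares orders in $\varepsilon$ rather than identical quantities. The bound of Mondal and Aggarwal counts samples.

| Result | Complexity | Tolerated error | Policy class | Other conditions |
|---|---|---|---|---|
| Ding et al. (2023) | $\varepsilon^{-6}$ | $\varepsilon^8$ | log-linear | Slater, $m=1$ |
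| Mondal and Aggarwal (2024) | $\varepsilon^{-4}$ | $\varepsilon^6$ | Fisher non-degenerate | Slater, $m=1$ |
| Lu et al. (2026a) | $\varepsilon^{-6}$ | $\varepsilon^{16}$ | log-linear | strict feasibility, $\rho_{\min}>0$ |
| Lu et al. (2026b) | $\varepsilon^{-3.5}$ | $\varepsilon^4$ | log-linear | Slater |
| **Corollary 2** | $C\log(1/\varepsilon)$ | $\varepsilon^2$ | differentiable | $C<\infty$ |
| **Corollary 4** | $m\log^2(1/\varepsilon)$ | $\varepsilon^2$ | differentiable | none |

The closest precedents for Lemma 2 are in imitation learning. Nachum and Yang (2021) bound the loss in value of a log-linear policy by the gradient of its cloning loss, under approximately linear dynamics. Moulin et al. (2025) match feature expectations under linearly realizable action values. Lemma 2 uses the same moment-matching mechanism for general differentiable classes and bounds the remainder by a product of two errors.

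## 6 Conclusion

Re-optimizing the first action and then restoring stationarity makes the AL subproblem concave, with no linearization error. The resulting last-iterate rate $(1-1/C)^T$ holds for any number of constraints and extends to parameterized policies. Its base is optimal among size-independent guarantees.

Our bounds count evaluations, not samples or arithmetic operations, and the cost of each subproblem grows with $m$. The method also needs a growing penalty and an upper bound on $C$. We have not tested it empirically.

---

# Supplementary Material

## A Proof of Theorem 1

All $b_i$ and all values lie in $[0,H]$. If $\Delta\ge\alpha H$, the right side of the claim is at least $H$, and the claim holds. Assume from now on that $\Delta<\alpha H$. We will use
$$\sum_{k=1}^t(1-\alpha)^{t-k}\delta_k=\sigma(1-\alpha)^t\sum_{k=1}^t\frac1{k(k+1)}\le\sigma(1-\alpha)^t.\tag{4}$$

**Reward.** Let $g_t=b_0-V_0(\pi_t)$ and $z^t=(1-\alpha)V(\pi_t)+\alpha V(\bar\pi)$. Since $\bar\pi$ is feasible and $v^t\le V(\pi_t)$, we have $z^t_{1:m}\ge b^t$. As $\lambda_t\ge0$, this gives $0\le[\lambda_t-\beta_t(z^t_{1:m}-b^t)]_+\le\lambda_t$. Hence
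$$\mathcal L_t(z^t)\ge z_0^t=b_0-(1-\alpha)g_t .$$
By (2), the dual update and (O2),
$$\mathcal L_t(u^t)\le b_0-g_{t+1}+\Delta-\frac{\|\lambda_{t+1}\|_2^2-\|\lambda_t\|_2^2}{2\beta_t}.$$
Combining these two bounds with (O1) gives
$$g_{t+1}+\frac{\|\lambda_{t+1}\|_2^2}{2\beta_t}\le(1-\alpha)g_t+\frac{\|\lambda_t\|_2^2}{2\beta_t}+\delta_t+\Delta .$$
Call the left side $\Phi_{t+1}$, and put $\Phi_1=g_1$. We have $\lambda_1=0$, and $1/\beta_t\le(1-\alpha)/\beta_{t-1}$ for $t\ge2$. Thus $\Phi_{t+1}\le(1-\alpha)\Phi_t+\delta_t+\Delta$, and (4) yields
$$\Phi_{t+1}\le(1-\alpha)^t(g_1+\sigma)+\Delta/\alpha .\tag{5}$$
Since $g_{T+1}\le\Phi_{T+1}$, this proves the case $i=0$.

**Constraints.** By (5), $\Phi_{t+1}\le3H$. Together with $g_{t+1}\ge-H$, this gives $\|\lambda_{t+1}\|_2^2\le8H\beta_t=\beta_t^2\delta_t^2$.

For $i\in[m]$, the dual update gives $\lambda_{t+1,i}\ge\beta_t(b_i^t-u_i^t)$. Therefore $u_i^t\ge b_i^t-\delta_t$. By (O2) and the definition of $b^t$,
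$$b_i-V_i(\pi_{t+1})\le(1-\alpha)\big(b_i-V_i(\pi_t)\big)+\delta_t+2\Delta .$$
Unrolling this recursion with (4) completes the proof. ∎

## B Proofs for the Tabular Setting

### B.1 Proof of Corollary 1

We have $Q_i^{\pi_t}\le\bar Q_i\le Q_i^{\pi_t}+2\tau$. By (3), for every $p$,
$$V(p\oplus\pi_t)\le u(p)\le V(p\oplus\pi_t)+2\tau .\tag{6}$$
Take $\bar p$ from Lemma 1. Since $\mathcal L_t$ is nondecreasing,
$$\mathcal L_t(u^t)\ge\mathcal L_t(u(\bar p))-\delta_t\ge\mathcal L_t(V(\bar p\oplus\pi_t))-\delta_t .$$
This is (O1) with $\bar\pi=\pi^*$.

Let $\mu$ be the occupancy of $p_t\oplus\pi_t$, and let $q_t$ be the stationary policy with occupancy $\mu$. Applying (6) to $p=\pi_t$ and to $p=p_t$ gives
$$V(\pi_t)-2\tau\le v^t\le V(\pi_t),\qquad V(q_t)\ge u^t-2\tau .\tag{7}$$
We have $\hat\mu(s,a)=\hat\mu(s)\pi_{t+1}(a|s)$, where $\pi_{t+1}(\cdot|s)$ is arbitrary if $\hat\mu(s)=0$. Hence
$$\sum_s\mu(s)\|q_t(\cdot|s)-\pi_{t+1}(\cdot|s)\|_1\le\|\mu-\hat\mu\|_1+\sum_s|\hat\mu(s)-\mu(s)|\le2\tau .$$
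For distributions $x,x'$ and $Q\in[0,H]^A$ we have $|\langle x-x',Q\rangle|\le\frac H2\|x-x'\|_1$. So (1) gives $\|V(q_t)-V(\pi_{t+1})\|_\infty\le H\tau$. Thus (O2) holds with $\Delta=3H\tau$, and Theorem 1 applies. ∎

### B.2 Solving the Subproblem

Let $f(p)=\mathcal L_t(u(p))$ and $D(p',p)=\sum_s\rho(s)\mathrm{KL}(p'(\cdot|s)\|p(\cdot|s))$. The inequalities of Pinsker and Jensen give $|u_i(p')-u_i(p)|^2\le H^2D(p',p)/2$. The function $\mathcal L_t$ is linear in $u_0$ and $\beta_t$-smooth in $u_{1:m}$. Hence
$$f(p')\ge f(p)+\langle\nabla f(p),p'-p\rangle-L\,D(p',p),\qquad L=\beta_tmH^2/4 .$$
For a concave $f$ that satisfies this inequality, $K$ mirror ascent steps of size $1/L$ give $f(p)-f(p^K)\le L\,D(p,p^0)/K$ for every $p$ (Lu, Freund and Nesterov, 2018, Theorem 3.1). Here the step is
$$p^{k+1}(a|s)\propto p^k(a|s)\exp\Big(\frac1L\Big(\bar Q_0(s,a)+\sum_{i=1}^m\big[\lambda_{t,i}-\beta_t(u_i(p^k)-b_i^t)\big]_+\bar Q_i(s,a)\Big)\Big).$$
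From the uniform policy, $\lceil2mH^3\delta_t^{-3}\log A\rceil$ steps suffice. Every iterate is a softmax of a linear combination of the critics, so $m+1$ coefficients describe it.

### B.3 Using Only Stationary Policies

Suppose that only exact critics and exact state occupancies of stationary policies are available. Restrict the subproblem to $p=\pi+(p'-\pi)/(6H)$, where $\pi=\pi_t$ and $p'$ is any policy. By Lemma 1 and the linearity of (3), condition (O1) now holds with $\alpha=1/(6HC)$.

It remains to simulate the occupancy evaluation. Let $x^*$ be the state occupancy of $p\oplus\pi$, so that
$$\mu^{p\oplus\pi}(s,a)=\rho(s)p(a|s)+(x^*(s)-\rho(s))\pi(a|s).$$
For a vector $x\ge\rho$, let $y\ge\rho$ be the state occupancy of the stationary policy $\pi+(\rho/x)(p-\pi)$. Products and ratios are taken state by state, with $0/0=0$. Writing $P_\pi$ for the state transition matrix of $\pi$, the flow equations are
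$$(I-\gamma P_\pi^\top)x^*=\rho+\gamma(P_p-P_\pi)^\top\rho,\qquad(I-\gamma P_\pi^\top)y=\rho+\gamma(P_p-P_\pi)^\top(\rho y/x).$$
In the $\ell_1$ operator norm, $(I-\gamma P_\pi^\top)^{-1}$ has norm at most $H$, and $(P_p-P_\pi)^\top$ has norm at most $1/(3H)$. Subtracting the equations gives $\|y-x^*\|_1\le\frac13\|y-x\|_1$. The triangle inequality then gives $\|y-x^*\|_1\le\frac12\|x-x^*\|_1$.

Iterating $x\leftarrow y$ from $x=\rho$ therefore reaches accuracy $\tau$ in $\lceil\log_2(H/\tau)\rceil$ steps. In total, $O(CH\log^2(4CH/\varepsilon))$ evaluations of stationary policies give an $\varepsilon$-optimal last iterate.

## C Proof of Theorem 2

The instance hides a chain of actions, and each critic evaluation reveals one more link. This follows the pattern of chain lower bounds in optimization (e.g., Woodworth and Srebro, 2016). The links are hidden by an orthogonality argument from statistical query theory (Blum et al., 1994).

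### C.1 The Instance

Set $n=T+2$, $\kappa=1-1/C$, $\omega=(1-H/C)/2$ and $\zeta=\gamma/(2n)$. Let $M$ be a large integer, and let $\nu$ be the product Bernoulli$(\zeta)$ distribution on $\{0,1\}^M$. The hidden parameters are $a_1,\dots,a_{n-1}\in[M]$. Put $a_0=1$.

**States.** There are a root $o$, an absorbing sink, and states $(j,x)$ for $j\in[n]$ and $x\in\{0,1\}^M$. The initial distribution has $\rho(o)=\omega$, $\rho(\text{sink})=H/C$ and $\rho(j,x)=\rho_j\nu(x)$, where
$$\rho_j=\omega(1-\kappa)\kappa^{j-1}\quad(j<n),\qquad\rho_n=\omega\kappa^{n-1}.$$
These masses are positive and sum to one.

**Transitions.** At the root, the action *idle* leads to the sink. The root action $(j,k)\in[n-1]\times[M]$ leads to $(j,x)$, where
$$x\sim\nu\ \text{ if }k\ne a_j,\qquad x\sim\nu(\cdot\mid x_{a_{j-1}}=1)\ \text{ if }k=a_j .$$
At $(j,x)$ the actions are $k\in[M]$, and they all lead to the sink. Duplicating actions makes the action set the same at all states.

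**Rewards.** The reward $c_0$ is $\gamma$ at $(o,\text{idle})$ and zero elsewhere. There is one constraint for each $(j,k)\in[n]\times[M]$. Its reward is
$$c_{jk}((j,x),k)=x_k,\qquad c_{jk}(o,a)=\gamma\,\mathbf 1[a\ne(j-1,k)],$$
and zero elsewhere. Its threshold is $b_{jk}=\gamma\omega+\zeta\omega\,\mathbf 1[(j,k)=(1,1)]$.

Only $P$ depends on the hidden parameters.

### C.2 Good Policies Must Use the Last Link

For a policy $\pi$ and $j\in[n-1]$, define
$$y_j=\gamma\omega\,\pi((j,a_j)|o),\qquad z_j=\gamma\omega\sum_{k\ne a_j}\pi((j,k)|o).$$
Put $y_0=\zeta\omega$, $y_n=z_n=0$ and $Z=\sum_jz_j$. Then
$$V_0(\pi)=\gamma\omega-Z-\sum_{j=1}^{n-1}y_j,\qquad\mu^\pi(j,x)=\nu(x)\big(\rho_j+z_j+y_j\,x_{a_{j-1}}/\zeta\big).$$
For $j\in[n]$ and $k=a_{j-1}$, it follows that
$$V_{jk}(\pi)-b_{jk}\le\zeta(\rho_j+z_j)+y_j-y_{j-1}.\tag{8}$$
Equality holds if $\pi$ plays $a_{j-1}$ at all states $(j,x)$.

Define $\pi^*$ as follows. It plays $a_{j-1}$ at all states $(j,x)$. At the root it has $z_j=0$ and $y_j^*=\zeta\omega\kappa^j$ for $j<n$. These root actions have total probability at most $n\zeta/\gamma=1/2$, and the rest goes to *idle*.

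We have $\zeta\rho_j+y_j^*=y_{j-1}^*$ for all $j\in[n]$, so $\pi^*$ meets the constraints in (8). It meets every other constraint through the reward $\gamma$ at the root. The ratio $\mu^{\pi^*}/\rho$ is $1$ at the root and at most $C$ at the sink. At each $(j,x)$ it is at most $1+\kappa/(1-\kappa)=C$.

Now let $\pi$ violate each constraint by at most $e\ge0$, and put $D_j=y_j-y_j^*$. By (8), $D_j\ge D_{j-1}-\zeta z_j-e$. Since $D_0=0$, we get $D_j\ge-\zeta Z-je$. Using $n\zeta\le1/2$,
$$V_0(\pi^*)-V_0(\pi)=Z+\sum_{j=1}^{n-1}D_j\ge\frac Z2-\frac{n(n-1)}2\,e .$$
Taking $e=0$ shows that $\pi^*$ is optimal, so Assumption 1 holds.

Taking $e=\operatorname{err}(\pi)$ gives $Z\le(n(n-1)+2)e\le n^2e$. Hence $D_{n-1}\ge-3ne/2$, and we conclude that
$$y_{n-1}\le\frac{y_{n-1}^*}2\quad\Longrightarrow\quad\operatorname{err}(\pi)\ge\frac{y^*_{n-1}}{3n}=\frac{\gamma\omega\kappa^{n-1}}{6n^2}.\tag{9}$$
The right side is the bound in the theorem.

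### C.3 The Last Link Stays Hidden

Draw $a_1,\dots,a_{n-1}$ independently and uniformly, and condition on the random seed of the algorithm. Let $P^{(l)}$ be the kernel obtained from $P$ by letting the actions $(j,a_j)$ with $j>l$ also draw $x\sim\nu$. It depends only on $a_1,\dots,a_l$.

Define a *reference run* as follows. The $l$-th critic evaluation is answered exactly under $P^{(l)}$. An occupancy evaluation made after $l$ critic evaluations is also answered exactly under $P^{(l)}$. In this run:

* the $l$-th critic query depends only on $a_1,\dots,a_{l-1}$;
* an occupancy query made after $l$ critic evaluations depends only on $a_1,\dots,a_l$;
* the output depends only on $a_1,\dots,a_T$.

We show that all reference answers are likely to be $\tau$-accurate for $P$, and that the output is likely to miss the last link.

**Critic evaluations.** Let $\pi$ be the $l$-th query. Its critics under $P$ and $P^{(l)}$ can differ only at the pairs $(o,(j,a_j))$ with $j>l$, and there only for the constraints $(j,k)$. Fix such a $j$ and let $g_k(x)=\pi(k|j,x)\,x_k$. The difference equals $\gamma E_k(a_{j-1})$, where
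$$E_k(v)=\mathbb E_\nu[g_k\mid x_v=1]-\mathbb E_\nu[g_k]=\sqrt{\tfrac{1-\zeta}\zeta}\;\mathbb E_\nu[g_k\chi_v],\qquad\chi_v=\frac{x_v-\zeta}{\sqrt{\zeta(1-\zeta)}} .$$
The functions $\chi_v$ are orthonormal in $L^2(\nu)$, and $\sum_kg_k^2\le1$. Bessel's inequality gives $\sum_v\sum_kE_k(v)^2\le1/\zeta$. So at most $1/(\zeta\tau^2)$ values of $v$ have $\max_k|E_k(v)|>\tau$.

Since $j-1\ge l\ge1$, the index $a_{j-1}$ is uniform and independent of $\pi$. By a union bound over $j$ and $l$, some critic answer is inaccurate with probability at most $Tn/(\zeta\tau^2M)$.

**Occupancy evaluations.** Let $(p,\pi)$ be queried after $l$ critic evaluations. The occupancies under $P$ and $P^{(l)}$ differ only at the states $(j,x)$ with $j>l$. Their $\ell_1$ distance is at most $2\gamma\omega\sum_{j>l}p((j,a_j)|o)$, which has expectation at most $1/M$. By Markov's inequality and a union bound, some occupancy answer is inaccurate with probability at most $N/(\tau M)$.

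**Output.** The output is independent of $a_{n-1}=a_{T+1}$, so $\mathbb E[y_{n-1}]\le\gamma\omega/M$. The premise of (9) therefore fails with probability at most $2/(\zeta\kappa^{n-1}M)$.

Choose $M$ so that these three probabilities sum to at most $1/10$. Let the actual oracle return the reference answer when it is $\tau$-accurate, and the exact answer otherwise. With probability at least $9/10$, the actual run equals the reference run and (9) applies. Averaging over the hidden parameters gives one fixed instance with this property. ∎

## D Proofs for Parameterized Policies

### D.1 Proof of Lemma 2

Fix $i$, write $\pi=\pi_\theta$, and let $e(s,a)$ be the residual in item 3 of Assumption 2. Since $\sum_a\pi(a|s)\nabla\log\pi_\theta(a|s)=0$,
$$\nabla\ell_q(\theta)=-\sum_sd^q(s)\sum_a(q-\pi)(a|s)\,\nabla\log\pi_\theta(a|s).$$
The term $h(s)$ cancels in (1), so
$$\frac{V_i(q)-V_i(\pi)}H=-\langle w,\nabla\ell_q(\theta)\rangle+\sum_sd^q(s)\sum_a(q-\pi)(a|s)\,e(s,a).$$
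The first term is at most $W\epsilon_{\rm grad}$ in absolute value. By the Cauchy–Schwarz inequality, the square of the second term is at most
$$\Big(\sum_sd^q(s)\sum_a\frac{(q-\pi)^2}{q+\pi}\Big)\Big(\sum_sd^q(s)\sum_a(q+\pi)\,e^2\Big).$$
The second factor is at most $2\epsilon_Q$. In the first factor, each inner sum is at most $2$. It is also at most $2\sum_a(\sqrt q-\sqrt\pi)^2\le2\,\mathrm{KL}(q(\cdot|s)\|\pi(\cdot|s))$. The first factor is therefore at most $2\min\{\ell_q(\theta),1\}\le2\epsilon_{\rm KL}$. ∎

### D.2 Proofs of Corollaries 2 and 3

The proofs of (O1) and (7) in Appendix B.1 do not use step 3 of the oracle. By Lemma 2, (O2) holds with $\Delta=\Delta_{\rm FA}+2\tau$. Theorem 1 then gives Corollary 2.

For log-linear policies, $\nabla\log\pi_\theta(a|s)$ differs from $\varphi(s,a)$ by a function of $s$. We may therefore take $\epsilon_Q=\xi^2$ and $\epsilon_{\rm KL}=1$.

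The Hessian of $\ell_q$ is an average of covariance matrices of $\varphi$, so $\ell_q$ is $1$-smooth. A unit gradient step thus lowers it by at least $\frac12\|\nabla\ell_q\|_2^2$. Since $\ell_q\ge0$ and $\ell_q(0)\le\log A$, one of the first $K$ iterates has squared gradient norm at most $2(\log A)/K$. The stated number of steps gives $W\epsilon_{\rm grad}\le\varepsilon/(8CH)$.

The four terms in Corollary 2 are then at most $\varepsilon/2$, $4CH\xi$, $\varepsilon/4$ and $\varepsilon/4$. This proves Corollary 3. ∎

### D.3 Proof of Proposition 1

Let $\xi=2\sqrt{\epsilon_Q}\le1$ and $x=H\sqrt{\epsilon_{\rm KL}}/2\le1/2$. Take one state and two actions, so that $C=H$. Set $c_0=(\xi,0)$, $c_1=(0,\xi)$ and $b_1=H\xi(\frac12+x)$.

With $\varphi\equiv0$, the class contains only the uniform policy. Its error is $H\xi x=CH\sqrt{\epsilon_{\rm KL}\epsilon_Q}$. Each critic differs by $\xi$ between the two actions, so item 3 of Assumption 2 holds with $W=0$. Item 2 holds because $\ell_q$ is constant.

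It remains to check item 1. At every iteration $b^t=H\xi/2+\xi x$. In the subproblem, $u_0+u_1=H\xi$ and $u_1$ ranges over $[H\xi/2-\xi/2,\,H\xi/2+\xi/2]$. Choose $\sigma$ so that $1/\beta_1\le\xi x$.

Differentiating (2) shows, by induction on $t$, that the maximizer is $u_1^t=b^t+(\lambda_t-1)/\beta_t$ and that $\lambda_{t+1}=1$. Hence the target plays the second action with probability $q_t(2)=u_1^t/(H\xi)\in[\frac12,\frac12+x/H]$. Bounding the KL divergence by the $\chi^2$ divergence gives $\ell_{q_t}\le4x^2/H^2=\epsilon_{\rm KL}$. ∎

### D.4 Proof of Corollary 4

Let $\Sigma\subset\mathbb R^{m+1}$ be the probability simplex, and put $\varepsilon'=\varepsilon/4$.

**Scalarized problems.** For $y\in\Sigma$, run policy iteration for the reward $\sum_iy_ic_i$, acting greedily with respect to $\sum_iy_i\hat Q_i$. Let $J_k$ be the state-value function of the $k$-th policy and $\mathcal T_k$ its Bellman operator. Let $\mathcal T$ be the optimality operator.

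Greediness gives $\mathcal T_{k+1}J_k\ge\mathcal TJ_k-2\tau\ge J_k-2\tau$. Hence $J_{k+1}\ge J_k-2H\tau$, and so
$$J_{k+1}=\mathcal T_{k+1}J_{k+1}\ge\mathcal T_{k+1}J_k-2\gamma H\tau\ge\mathcal TJ_k-2H\tau .$$
After $K=\lceil H\log(8H/\varepsilon)\rceil$ steps, the suboptimality is at most $\gamma^KH+2H^2\tau$. One more evaluation gives an estimate $\hat V\in[0,H]^{m+1}$ of the final policy's value vector, with error at most $\tau$. Since $\gamma^KH+3H^2\tau\le\varepsilon'$,
$$\langle y,\hat V-(V^*,b)\rangle\ge-\varepsilon'.\tag{10}$$

**Cutting planes.** Start from $Y_0=\Sigma$ and $U_0=H$. At step $k$, apply the procedure above to the centroid $y^k$ of $Y_{k-1}$, obtaining a policy $\pi^k$ and an estimate $\hat V^k$. Let $U_k$ be the largest $U\le U_{k-1}$ with $\langle y^k,\hat V^k-(U,b)\rangle\ge-\varepsilon'$. By (10) and induction, $U_k$ exists and $U_k\ge V^*$. Define
$$Y_k=\{y\in\Sigma:\ \langle y,\hat V^j-(U_k,b)\rangle<-\varepsilon'\ \text{ for all }j\le k\}.$$
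This is a convex subset of $Y_{k-1}$ that does not contain $y^k$.

A half-space whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume (Grünbaum, 1960). So the $m$-dimensional volume of $Y_k$ shrinks by at least this factor at each step. Put $\eta=\varepsilon'/(2H)$, and stop once $\operatorname{vol}(Y_k)<\eta^m\operatorname{vol}(\Sigma)$. This happens after $O(m\log(8H/\varepsilon))$ steps.

**Recovering one policy.** Suppose that some $y\in\Sigma$ had $\langle y,\hat V^j-(U_k,b)\rangle<-2\varepsilon'$ for all $j\le k$. The entries of $\hat V^j-(U_k,b)$ lie in $[-H,H]$, so $Y_k$ would contain $(1-\eta)y+\eta\Sigma$. This contradicts the stopping rule.

By the minimax theorem, there is therefore a probability vector $w$ with $\sum_jw_j\hat V^j\ge(U_k,b)-2\varepsilon'$. It can be found by linear programming. The stationary policy $q$ with occupancy $\sum_jw_j\mu^{\pi^j}$ then has $\operatorname{err}(q)\le2\varepsilon'+\tau\le\varepsilon$.

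Forming the surrogate $\ell_q$ takes at most $k$ occupancy evaluations. Lemma 2 gives $\operatorname{err}(\pi_\theta)\le\varepsilon+\Delta_{\rm FA}$, and the total number of evaluations is at most $k(K+2)$. ∎
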